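# Log-Linear Learning Without Resistance Trees: A Short Proof of Payoff-Based Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Payoff-based log-linear learning is a learning rule in which players observe only their own actions and realized utilities. Marden and Shamma proved that, in a potential game with sufficiently rare experimentation, its stochastically stable states are exactly the potential maximizers. Their proof uses the theory of resistance trees. In this paper, we give a short proof from first principles. Keeping only two terms of the stationarity equation yields a one-sided inequality, and balancing probability flows across a cut turns this inequality into a comparison with the Gibbs distribution. Simultaneous and overlapping experiments never have to be analyzed. The proof also shows how rare experimentation must be: at temperature $\tau$, the rate $e^{-m/\tau}$ suffices whenever $m$ is at least the range of the potential, and this bound cannot be lowered in general. We also recover Marden and Shamma's selection theorems for synchronous updates and constrained action sets.

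## 1 Introduction

Learning rules that select among equilibria are useful in distributed control, where a designer can often arrange for the global objective to be the potential of a game. The standard example is log-linear learning [2]. Its stationary distribution is a Gibbs distribution, which concentrates on the potential maximizers as the noise vanishes. This calculation requires that

(i) only one player revises in each period,

(ii) every action is always available, and

(iii) players can evaluate actions that they did not play.

Selection can fail when such requirements are dropped [1]. Marden and Shamma [10] showed that each of them can nevertheless be removed by modifying the rule. Their culminating result, Theorem 6.1 of [10], removes (i) and (iii) together through a payoff-based rule. The proof starts from Young's tree characterization of stochastic stability [14] and computes resistances on an enlarged state space. It then rearranges trees three times, to exclude edges with several deviators, roots that are not equilibria, and roots that are suboptimal equilibria. We are not aware of another proof of this theorem. Resistance trees have also been used for later variants, e.g., in [6].

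The contribution of this paper is a proof that needs neither resistances nor trees. Let $\nu$ be the long-run distribution of play in periods when nobody is experimenting, and let $K$ describe the outcome of a single undisturbed experiment. Stationarity immediately gives

$$\nu\ \ge\ (1-\omega)^{2n-2}\,\nu K,$$

where $\omega$ is the experimentation rate and $n$ is the number of players. All other patterns of experimentation contribute nonnegative terms, which we discard. A short calculation shows that any distribution satisfying this inequality is close to the Gibbs distribution when $\omega$ is small enough.

Comparing a learning rule with the Gibbs distribution is not a new idea. Perturbation bounds are used for this purpose in [3] for near-potential games, in [4, Proposition 3] for independent revisions, and in [8] for perturbed log-linear rules. These results concern chains on action profiles, whereas the payoff-based rule has memory. Our comparison lemma is closest to the work of Solan and Vieille [13], who also measure perturbations against the smallest stationary flow across a cut, using graph-theoretic formulas. Our proof of the lemma combines two classical devices, flow balance [7] and level sets as used in conductance bounds [12]. Observing a process only when it is at rest is likewise standard in models with rare mutations, e.g., [5]. What we add is the reduction to the one-sided inequality, the elementary argument that it permits, and the sharp condition on the experimentation rate.

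Section 2 fixes notation, and Section 3 proves the comparison lemma. Sections 4 and 5 treat synchronous updates and constrained action sets. Section 6 proves the main theorem and shows that its threshold is sharp, and Section 7 concludes. The entire proof of the main theorem is contained in Sections 3 and 6.1.

## 2 Setup

There are $n$ players, with finite action sets $\mathcal A_i$ and utility functions $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. To avoid a trivial case, let $|\mathcal A|\ge2$. Two profiles are *$i$-neighbors* if they differ in the action of player $i$ and nowhere else. A *cut* is a nonempty proper subset of $\mathcal A$. Any two profiles are joined by a sequence of unilateral changes, so every cut separates some pair of neighbors.

Throughout, the game is a *potential game* [11]: there is a function $\phi:\mathcal A\to\mathbb R$ with $U_i(b)-U_i(a)=\phi(b)-\phi(a)$ whenever $a,b$ are $i$-neighbors. For a temperature $\tau>0$, set

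$$\epsilon=e^{-1/\tau},\qquad \Delta=\max\phi-\min\phi,\qquad \pi(a)=\frac{e^{\phi(a)/\tau}}{\sum_{b\in\mathcal A}e^{\phi(b)/\tau}}.$$

As $\tau\to0$, the *Gibbs distribution* $\pi$ tends to the uniform distribution on the potential maximizers. The definitions also give

$$\pi(a)\ge \frac{\epsilon^{\Delta}}{|\mathcal A|}\quad\text{for all }a, \tag{1}$$

$$\frac{e^{U_i(b)/\tau}}{e^{U_i(a)/\tau}}=\frac{\pi(b)}{\pi(a)}\quad\text{for $i$-neighbors }a,b. \tag{2}$$

A state of a learning process is *stochastically stable* if its stationary probability stays bounded away from zero as $\tau\to0$. In each theorem below, we also show that the probability of every other state tends to zero. The conclusions therefore hold equally under the definition in [10], namely the support of the limiting stationary distribution.

Distributions are row vectors, and inequalities between them are entrywise. Constants in $O(\cdot)$ are independent of $\tau$.

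## 3 Comparison with the Gibbs Distribution

Let $K$ be a transition matrix on $\mathcal A$. Define the flow into a cut $S$ by

$$F(S)=\sum_{a\notin S,\ b\in S}\pi(a)K(a,b).$$

**Lemma 3.1** *Suppose that $\pi K=\pi$ and that $F(S)\ge c>0$ for every cut $S$. If a probability distribution $\nu$ satisfies $\nu K\le(1+\delta)\nu$ with $\delta\ge0$, then*

$$M^{-1}\pi\le\nu\le M\pi,\qquad\text{where } M=(1+\delta/c)^{|\mathcal A|}.$$

**Proof:** Let $h(a)=\nu(a)/\pi(a)$. Take two consecutive values $s<s'$ of $h$, and let $S=\{a:h(a)\le s\}$. Then $\nu\le s\pi$ on $S$ and $\nu\ge s'\pi$ outside $S$. Since $\pi K=\pi$, the flow out of $S$ under $\pi$ also equals $F(S)$. Hence

$$
\begin{aligned}
(s'-s)F(S)&\le\sum_{a\notin S,\ b\in S}\nu(a)K(a,b)-\sum_{a\in S,\ b\notin S}\nu(a)K(a,b)\\
&=(\nu K)(S)-\nu(S)\ \le\ \delta\,\nu(S)\ \le\ \delta s.
\end{aligned}\tag{3}
$$

Thus $s'\le(1+\delta/c)s$. As $h$ takes at most $|\mathcal A|$ values, $\max h\le M\min h$. Finally, $\min h\le1\le\max h$, because $\nu$ and $\pi$ both sum to one. □

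**Corollary 3.1** *Suppose that the hypotheses of Lemma 3.1 hold for all small $\tau$, with $1/c=O(\epsilon^{-\Delta})$ and $\delta=O(\epsilon^m)$. If $m\ge\Delta$, then $\nu(a)$ is bounded away from zero when $a$ maximizes $\phi$, and tends to zero otherwise. If $m>\Delta$, then $\nu(a)/\pi(a)\to1$ for every $a$.*

**Proof:** We have $\delta/c=O(\epsilon^{m-\Delta})$. So $M$ is bounded if $m\ge\Delta$, and $M\to1$ if $m>\Delta$. □

## 4 Relaxing Asynchrony

In *synchronous log-linear learning*, a group $G$ of players is drawn in each period from a distribution $q$, which may depend on $\tau$. Given the current profile $a$, the members $i\in G$ independently choose actions $b_i$ with probabilities proportional to $e^{U_i(b_i,a_{-i})/\tau}$. Everyone else stays put. A group is *conflict free* if no member's utility depends on another member's action.

**Theorem 4.1** *Let $m>0$ and $m\ge\Delta$. Suppose that, for a constant $\gamma>0$ and all small $\tau$,*

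*(i) each player belongs to a conflict free group of probability at least $\gamma$, and*

*(ii) the groups that are not conflict free have total probability $\eta=O(\epsilon^m)$.*

*Then a profile is stochastically stable under synchronous log-linear learning if and only if it maximizes $\phi$.*

**Proof:** Let $G$ be conflict free, and let $B$ be the *block* of profiles that agree with $a$ outside $G$. Changing the members' actions one at a time gives

$$\phi(b)-\phi(a)=\sum_{i\in G}\big(U_i(b_i,a_{-i})-U_i(a)\big)\qquad\text{for } b\in B.$$

A revision by $G$ therefore samples from $\pi$ conditioned on $B$, and so preserves $\pi$. Hence $\pi K=\pi$, where $K$ is the transition matrix conditional on drawing a conflict free group.

A cut $S$ separates two $i$-neighbors for some $i$. It therefore splits a block $B$ of the group that (i) provides for this player. Using (1) and $uv/(u+v)\ge\min\{u,v\}/2$, we obtain

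$$F(S)\ge\gamma\,\frac{\pi(B\setminus S)\,\pi(B\cap S)}{\pi(B)}\ge\frac{\gamma\,\epsilon^\Delta}{2|\mathcal A|}.$$

In particular, the process is irreducible. Its stationary distribution satisfies $\mu\ge(1-\eta)\mu K$, so Corollary 3.1 applies with $\delta=\eta/(1-\eta)$. □

This theorem contains three results of [10].

- *Conflict free revisions* [10, Proposition 4.1]. This is the case $\eta=0$.
- *Independent revisions* [10, Theorem 4.2]. Each player revises independently with probability $\omega=\epsilon^m$. Conditioning $q$ on $G\ne\emptyset$ does not change the stationary distribution. Each singleton then has probability at least $(1-\omega)^{n-1}/n$, which gives (i) and $\eta\le n\omega$.
- *Rare conflicts* [10, Theorem 4.3]. There $q(\alpha)$ is continuous in $\alpha=\epsilon^m$, the assumptions bound the probability of each conflicted group by a constant times $\alpha$, and every player can revise under $q(0)$. Thus (ii) holds, $q(0)$ is supported on conflict free groups, and (i) follows by continuity.

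## 5 Relaxing Completeness

Suppose that a player currently using $a_i$ can move only within a set $C_i(a_i)\subseteq\mathcal A_i$ containing $a_i$. As in [10], the constraints are *symmetric*, meaning that $b_i\in C_i(a_i)$ if and only if $a_i\in C_i(b_i)$. They are also *connected*, meaning that any action can be reached from any other by permitted moves.

In *binary log-linear learning*, a uniformly chosen player $i$ draws a trial action $b_i$ uniformly from $C_i(a_i)$. The next profile is $a$ or $b=(b_i,a_{-i})$, with probabilities proportional to $e^{U_i(a)/\tau}$ and $e^{U_i(b)/\tau}$. In [9], the trial probabilities are adjusted to make $\pi$ stationary. Without that adjustment, it is enough to weight $\pi$ by degrees, as for a random walk on a graph.

**Theorem 5.1** ([10, Theorem 5.1]) *Under symmetric and connected constraints, a profile is stochastically stable under binary log-linear learning if and only if it maximizes $\phi$.*

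**Proof:** The transition matrix $P$ is irreducible by connectedness. Let $w(a)=\prod_j|C_j(a_j)|$. For a permitted move between $i$-neighbors $a,b$, equation (2) gives

$$w(a)\pi(a)P(a,b)=\frac1n\,\frac{\pi(a)\pi(b)}{\pi(a)+\pi(b)}\prod_{j\ne i}|C_j(a_j)|.$$

This is symmetric in $a$ and $b$, so the stationary distribution is proportional to $w\pi$. The result follows because $w$ is positive and independent of $\tau$. □

The conclusion persists if players and trial actions are drawn from any fixed distributions with full support. In that case $\pi(a)P(a,b)\le L\,\pi(b)P(b,a)$ for all $a,b$ and some constant $L$. Calculation (3), applied to $P$ and its stationary distribution $\mu$, becomes $(s'-Ls)F(S)\le0$. Thus $s'\le Ls$, and $\mu/\pi$ is bounded above and away from zero.

## 6 Payoff Based Learning

In *payoff-based log-linear learning*, player $i$ carries a flag $x_i(t)\in\{0,1\}$, equal to 1 when the player experiments in period $t$. Given a rate $\omega\in(0,1)$, the players update simultaneously and independently as follows.

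- Suppose $x_i(t)=0$. With probability $\omega$, the player draws $a_i(t+1)$ uniformly from $\mathcal A_i$ and sets $x_i(t+1)=1$. Otherwise the player repeats $a_i(t)$ and sets $x_i(t+1)=0$.
- Suppose $x_i(t)=1$. The player returns to $a_i(t-1)$ or keeps $a_i(t)$, with probabilities proportional to $e^{U_i(a(t-1))/\tau}$ and $e^{U_i(a(t))/\tau}$, and sets $x_i(t+1)=0$.

The triple $[a(t-1),a(t),x(t)]$ is a Markov chain. From any state, it can reach a given state $[a,a,\mathbf 0]$ in three steps: nobody experiments, then each player $i$ tries $a_i$, then everybody keeps the trial action. Hence it has a unique stationary distribution $\mu$.

The following is Theorem 6.1 of [10], with an explicit bound on $m$.

**Theorem 6.1** *Let the players of a finite potential game follow payoff-based log-linear learning with $\omega=\epsilon^m$, where $m>0$ and $m\ge\Delta$. Then the stochastically stable states are exactly the states $[a,a,\mathbf 0]$ for which $a$ maximizes $\phi$. If $m>\Delta$, then $\mu$ converges to the uniform distribution on these states as $\tau\to0$.*

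### 6.1 Proof of Theorem 6.1

Run the chain in stationarity, and call period $t$ *quiet* if $x(t)=\mathbf 0$. Define

$$\rho=\Pr(t\text{ is quiet}),\qquad \nu(a)=\Pr\big(a(t)=a\mid t\text{ is quiet}\big).$$

From any state, the next period is quiet with probability at least $(1-\omega)^n$. So $\rho\ge(1-\omega)^n$.

Let $K$ be the transition matrix on $\mathcal A$ given by

$$K(a,b)=\frac1{n|\mathcal A_i|}\cdot\frac{\pi(b)}{\pi(a)+\pi(b)}\qquad\text{for $i$-neighbors }a,b, \tag{4}$$

with the remaining mass of each row on the diagonal.

**Claim 6.1** $\ \nu\ge(1-\omega)^{2n-2}\,\nu K$.

**Proof:** Consider two ways for period $t$ to be quiet with $a(t)=b$.

(i) *Period $t-1$ is quiet with profile $b$, and nobody experiments at $t$.* This event has probability $\rho\,(1-\omega)^n\,\nu(b)$.

(ii) *Period $t-2$ is quiet, exactly one player experiments at $t-1$, none of the others experiments at $t$, and $a(t)=b$.* Starting from a quiet period with profile $a$, this pattern of flags has probability $n\omega(1-\omega)^{n-1}(1-\omega)^{n-1}$. Given the pattern, the experimenter and the trial action are uniformly distributed, and nobody else moves. By (2), the resulting profile has distribution $K(a,\cdot)$. The event therefore has probability $\rho\,n\omega(1-\omega)^{2n-2}\,(\nu K)(b)$.

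The two events are disjoint, since period $t-1$ is quiet only in the first. Their probabilities thus sum to at most $\rho\,\nu(b)$, which gives

$$n\omega(1-\omega)^{2n-2}(\nu K)(b)\ \le\ \big(1-(1-\omega)^n\big)\nu(b)\ \le\ n\omega\,\nu(b).\qquad\square$$

By (4), $\pi(a)K(a,b)$ is symmetric in $a$ and $b$, so $\pi K=\pi$. For $i$-neighbors $a,b$, inequality (1) gives

$$\pi(a)K(a,b)\ \ge\ \frac{\min\{\pi(a),\pi(b)\}}{2n|\mathcal A_i|}\ \ge\ \frac{\epsilon^\Delta}{2n|\mathcal A|^2}=:c.$$

Every cut separates two neighbors, so $F(S)\ge c$. By Claim 6.1, Corollary 3.1 applies to $\nu$ with $\delta=(1-\omega)^{2-2n}-1=O(\epsilon^m)$.

It remains to pass from $\nu$ to $\mu$. Event (i) ends in the state $[b,b,\mathbf 0]$, so

$$\mu([b,b,\mathbf 0])\ \ge\ \rho\,(1-\omega)^n\,\nu(b)\ \ge\ (1-2n\omega)\,\nu(b). \tag{5}$$

Identify $b$ with $[b,b,\mathbf 0]$. Since $\mu$ and $\nu$ are probability distributions, (5) shows that their total variation distance is at most $2n\omega$, which tends to zero. The theorem now follows from Corollary 3.1. □

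### 6.2 A Counterexample

The condition $m\ge\Delta$ does not involve the number of players, and it depends on the utilities only through the range of the potential. We now show that no smaller function of $\Delta$ suffices. Let $0<m<\Delta$, and consider the two player game with common utility

| | $a_2=0$ | $a_2=1$ |
|---|:---:|:---:|
| $a_1=0$ | $\Delta$ | $0$ |
| $a_1=1$ | $0$ | $m$ |

This utility is a potential with range $\Delta$, and its only maximizer is $00$.

**Proposition 6.1** *In this game, the state $[11,11,\mathbf 0]$ is stochastically stable under payoff-based log-linear learning with $\omega=\epsilon^m$.*

**Proof:** Claim 6.1 and (5) hold for every $\omega\in(0,1)$. Let $r=\nu(01)+\nu(10)$. By (4), $K(01,11)=K(10,11)\ge1/8$ and $K(11,11)\ge1-\omega/2$. Claim 6.1 at the profile $11$ gives

$$r/8+(1-\omega/2)\,\nu(11)\le(1-\omega)^{-2}\,\nu(11),$$

so $r=O(\omega\,\nu(11))$.

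Next, a quiet period at $00$ can be followed by these three periods.

1. Player 1 alone experiments, and the profile is $10$.
2. Player 1 returns to $0$ while player 2 experiments, and the profile is $01$.
3. Player 2, having received utility $0$ twice, keeps action $1$, while player 1 does not experiment.

This sequence ends in a quiet period at $01$. Its probability is at least

$$\frac{\omega(1-\omega)}2\cdot\frac\omega4\cdot\frac{1-\omega}2 .$$

Using it in place of event (ii) in the proof of Claim 6.1 gives

$$\frac{\omega^2(1-\omega)^2}{16}\,\nu(00)\le2\omega\,\nu(01).$$

Hence $\nu(00)=O(r/\omega)=O(\nu(11))$. Since $\nu(00)+r+\nu(11)=1$, the probability $\nu(11)$ is bounded away from zero. By (5), so is $\mu([11,11,\mathbf 0])$. □

## 7 Conclusion

The results of [10] on the selection of potential maximizers can be proved by comparing stationary distributions directly with the Gibbs distribution. For the payoff-based rule, it is enough to account for idle periods and isolated experiments, because the comparison requires only a one-sided inequality. This removes the need for resistance trees. It also shows that $\omega=e^{-m/\tau}$ guarantees selection in every game whose potential has range $\Delta>0$ precisely when $m\ge\Delta$.
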